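\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\QA}{\textsc{Q-ANCHOR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\te}{\widetilde\eta}
\newcommand{\Z}{\mathrm{ZNE}}
\newcommand{\rms}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\title{Q-ANCHOR Revisited: A Short Convergence Proof\\ with Randomly Refreshed Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum federated learning (QFL) trains one model on devices that hold different data
and return gradients biased by hardware noise. Ngo, Nguyen, Xing and Thai designed \QA\
to correct both effects, and derived its convergence theorem from seven lemmas and a
Lyapunov function. We prove that theorem with two short lemmas and one descent
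inequality. The key observation is that, up to noise, each moving-average control is
the expected oracle value at a randomly refreshed past iterate. All errors carried
between rounds then obey the same linear recursion. The resulting bound has explicit
constants and one bias term fewer than the original. We also show that the original
momentum condition must be read as including a lower bound, because the theorem is
false without one.
\end{abstract}

\section{Introduction}

Federated learning lets many clients fit a common model while their data stay in
place~\cite{fedavg}. In its quantum version the model is a parameterized circuit, and
clients estimate gradients by running it~\cite{chenyoo}. Two errors then build up
during local training. Each client is pulled toward its own objective, and each device
adds a systematic bias to the gradient.

Ngo et al.~\cite{qanchor} call this \emph{double drift} and counter it with \QA, a
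variant of SCAFFOLD~\cite{scaffold} whose server control is built from error-mitigated
gradients. Their main result \cite[Theorem~2]{qanchor} says that, for small stepsizes,
only the mitigated bias limits the attainable accuracy. Its derivation couples four
error sequences: local drift, two tracking errors, and a mismatch between server and
clients. This paper shows that most of that machinery can be removed if the staleness
of the controls is measured in parameter space.

\medskip
\noindent\textbf{Contributions.} Our results are the following.

\noindent\textbf{(i) A short convergence proof for \QA.}
We express both controls through one random past iterate per client. A single estimate
for a linear recursion then bounds the error of the local direction, and the descent
inequality finishes the proof. There is no Gr\"onwall argument, mismatch term or
Lyapunov recursion.

\noindent\textbf{(ii) A sharper statement.}
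We cover partial participation, any number of local steps, and the stepsize range
of~\cite{qanchor}. The term $\te U_q^2$ of the original bound disappears. We need
neither bounded heterogeneity nor continuity of the mitigated bias.

\noindent\textbf{(iii) The role of the momentum.}
We make the scaling $\alpha\propto\te N/S$ of~\cite{qanchor} explicit. An exactly
solvable example shows that our lower bound on $\alpha$ is necessary in the worst case,
up to an absolute constant.

\section{Preliminaries}

This section recalls the two sources of drift and the tool used against each.

\subsection{Client Drift and Control Variates}

The task is to find a nearly stationary point of $f=\frac1N\sum_{i=1}^N f_i$ on
$\mathbb R^d$, where only client $i$ can query $f_i$. Local steps follow $\nabla f_i$,
which may be far from $\nabla f$. Control-variate methods therefore subtract a stored
estimate of the local gradient from each step and add a stored estimate of the global
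one.

\subsection{Hardware Drift and Zero-Noise Extrapolation}

A gradient measured on a quantum device has mini-batch variance $\sigma^2$, shot
variance $\sigma_q^2$, and a bias of size up to $U_q$. Zero-noise extrapolation
(ZNE)~\cite{temme,libenjamin} combines runs at several noise strengths to estimate the
noiseless value. In the model of~\cite{qanchor}, it divides the bias by
$\kappa_b\ge1$ and multiplies the shot variance by $\kappa_v\ge1$.

\section{Related Works}

\paragraph{Classical stochastic and federated optimization.}
Each ingredient of our proof has a classical source. The closest is the analysis of
nonconvex SAGA by Reddi et al.~\cite{reddi}, who track the squared distance from the
iterate to the points where the stored gradients were computed. The nonconvex analysis
of SCAFFOLD~\cite{scaffold} uses a similar lag. Reference points refreshed by a coin
flip appear in~\cite{hofmann,kovalev}, where the coin is part of the algorithm. Reading
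an exponential moving average as the mean of a random past iterate is used
in~\cite{zhangcutkosky,ahncutkosky}. Keeping the negative squared direction in the
descent inequality is familiar from PAGE~\cite{page}. Variants of SCAFFOLD with
momentum or damped control updates are analyzed in~\cite{cheng,scallion} for unbiased
oracles, and the error floor of biased SGD is studied in~\cite{ajalloeian}. What we add
is the use of a fictitious coin to reduce both biased controls of \QA\ to one
SAGA-type lag.

\paragraph{Quantum federated learning.}
Recent convergence results for QFL treat shot noise~\cite{shaon} and calibrated,
preconditioned client updates~\cite{emori}. They concern other algorithms. The only
earlier analysis of \QA\ that we know is that of~\cite{qanchor}, to which the
algorithm, the oracle model and the form of the bound are due. Our proofs invoke no
result from any of these papers.

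\section{Convergence under Double Drift}

We first fix the model, then describe the algorithm and state its guarantee.

\subsection{Problem Setup and Assumptions}

Round $r\in\{0,\dots,R-1\}$ maps $x^r$ to $x^{r+1}$, starting from a fixed $x^0$. It
uses a fresh uniformly random set $\mathcal S_r$ of $S$ clients, each making $K$ local
steps. The local and global stepsizes are $\eta_\ell$ and $\eta_g$, and
$\te:=\eta_g\eta_\ell K$.

\begin{assumption}[Smoothness]\label{a:smooth}
Every $\nabla f_i$ is $\beta$-Lipschitz, and $f^\star:=\inf f>-\infty$.
\end{assumption}

\begin{assumption}[Raw oracle]\label{a:raw}
A query $\widetilde g_i(x)$ has mean $\mu_i(x)=\nabla f_i(x)+b_{q,i}(x)$ and variance
at most $\sigma^2+\sigma_q^2$. The map $b_{q,i}$ is $L_q$-Lipschitz and has norm at
most $U_q$.
\end{assumption}

\begin{assumption}[ZNE oracle]\label{a:zne}
A query $\widetilde g_i^{\Z}(x)$ has mean $\mu_{i,\Z}(x)$ and variance at most
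$\sigma^2+\kappa_v\sigma_q^2$, where
$\|\mu_{i,\Z}(x)-\nabla f_i(x)\|\le U_q/\kappa_b$.
\end{assumption}

Means and variances are conditional on the earlier rounds and, for a local step, on the
local steps before it. These assumptions follow from Assumptions~1 and 3--5
of~\cite{qanchor}, together with the ZNE oracle model and the lower bound on $f$ in its
Appendix~C.

\subsection{Convergence of \QA}

All controls start at zero. In round $r$, a sampled client sets $y_{i,0}^r=x^r$, and
the models are updated by
\begin{align}
y_{i,k+1}^r&=y_{i,k}^r-\eta_\ell\,\widetilde v_{i,k}^r,\qquad
\widetilde v_{i,k}^r:=\widetilde g_i(y_{i,k}^r)-c_i^r+c_{\mathrm{srv}}^r
\qquad(0\le k<K),\label{eq:local}\\
x^{r+1}&=x^r+\frac{\eta_g}{S}\sum_{i\in\mathcal S_r}(y_{i,K}^r-x^r)
=x^r-\frac{\te}{SK}\sum_{i\in\mathcal S_r}\sum_{k<K}\widetilde v_{i,k}^r .
\label{eq:server}
\end{align}
Let $\chi_i^r$ be the indicator of $i\in\mathcal S_r$. With momentum $\alpha\in(0,1]$,
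the controls are updated by
\begin{align}
c_i^{r+1}=(1-\alpha\chi_i^r)c_i^r+\alpha\chi_i^r\,\widetilde g_i(x^r),\qquad
c_{i,\Z}^{r+1}=(1-\alpha\chi_i^r)c_{i,\Z}^r+\alpha\chi_i^r\,\widetilde g_i^{\Z}(x^r).
\label{eq:controls}
\end{align}
The server maintains $c_{\mathrm{srv}}^r=\frac1N\sum_j c_{j,\Z}^r$ by adding up
increments. The output $\bar x^R$ is a uniformly random one of $x^0,\dots,x^{R-1}$.
This is Algorithm~1 of~\cite{qanchor} with rounds numbered from zero.

\paragraph{Convergence analysis.}
The initial gap and the initial control errors are
\[
F_0:=f(x^0)-f^\star,\qquad
\Gamma_0:=\frac1N\sum_i\|\mu_i(x^0)\|^2,\qquad
\Gamma_0^{\Z}:=\frac1N\sum_i\|\mu_{i,\Z}(x^0)\|^2 .
\]
Put $F:=F_0+6\,\te\frac{N}{\alpha S}(\Gamma_0+\Gamma_0^{\Z})$. This is the quantity
$\Phi_0-f^\star$ of~\cite{qanchor}, with its unspecified constant $C_\lambda$ equal to
$6$. Any other value changes $F$ by at most a constant factor.

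\begin{theorem}[Stationarity of \QA]\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:zne} hold, and let
\[
\te\le\frac{1}{20\sqrt{\beta^2+L_q^2}}\,\frac SN,\qquad \eta_g\ge1 .
\]
Put $\alpha_0:=14(\beta+L_q)\,\te N/S$, so that $\alpha_0\le14\sqrt2/20<1$. For every
$\alpha\in[\alpha_0,1]$ and $R\ge1$,
\begin{align}
\E\|\nabla f(\bar x^R)\|^2\le
\frac{2F}{\te R}+55\,\alpha\,(\sigma^2+\kappa_v\sigma_q^2)+\frac{6U_q^2}{\kappa_b^2}.
\label{eq:main}
\end{align}
\end{theorem}

Taking $\alpha=\alpha_0$, or any larger $\alpha=\mathcal O(\te N/S)$, gives the
conclusion of \cite[Theorem~2]{qanchor}:
\begin{align}
\E\|\nabla f(\bar x^R)\|^2\le
\mathcal O\Bigl(\frac{F}{\te R}\Bigr)
+\mathcal O\Bigl(\te\frac NS(\sigma^2+\kappa_v\sigma_q^2)\Bigr)
+\mathcal O\Bigl(\frac{U_q^2}{\kappa_b^2}+\te U_q^2\Bigr).
\label{eq:original}
\end{align}
As in that paper, $\mathcal O(\cdot)$ here absorbs $\beta$ and $L_q$.

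\paragraph{Proof sketch.}
Give client $i$ a fictitious anchor $z_i$, which jumps to the current model with
probability $\alpha$ whenever the client is sampled. Averaged over these jumps,
$\mu_i(z_i)$ and $\mu_{i,\Z}(z_i)$ follow the noiseless versions
of~\eqref{eq:controls}. The two residuals and the lag $x-z_i$ all satisfy a recursion
$e^{r+1}=(1-a^r)e^r+u^r$ with $\E a^r=\alpha S/N$. One estimate for this recursion
shows that the mean local direction $v$ differs from $\nabla f(x)$ by at most half the
size of $v$, plus the error terms in~\eqref{eq:main}. The descent inequality contains
$-\|v\|^2$, which absorbs that half. Appendix~\ref{app:main} gives the complete proof.

\paragraph{Discussion.}
Working with the lag also matters for the variance term. Lemma~8 of~\cite{qanchor}
follows $c_i-\mu_i(x)$ and pays for each move of $x$ through Young's inequality. With
$\theta=\alpha S/N$, that step produces a coefficient of order
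$(\beta^2+L_q^2)\te^2/\theta$. At $\alpha=\alpha_0$ this is of order $\theta$, whereas
the lemma states $\alpha\theta$. The larger coefficient would leave a term
$(\sigma^2+\sigma_q^2)/(KS)$ that does not shrink with $\te$. The lag $x-z_i$ is linear
in $x$, so in our argument the oracle noise cancels from the cross term and this loss
does not occur.

\section{Sensitivity to the Momentum Parameter}

The statement of \cite[Theorem~2]{qanchor} asks for $\alpha=\mathcal O(\te N/S)$, and
the remarks after its proof write $\alpha\propto\te N/S$. Theorem~\ref{thm:main}
supplies the constant of proportionality. Reading the condition as an upper bound alone
would make~\eqref{eq:original} false.

\begin{proposition}[Small momentum sustains oscillations]\label{prop:osc}
Let $d=N=S=K=\eta_g=\beta=1$, $\sigma=\sigma_q=0$ and $U_q=L_q>1$. For all
$\te,\alpha\in(0,1]$ with $\alpha\le(L_q-\beta)\te$, there is an instance satisfying
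Assumptions~\ref{a:smooth}--\ref{a:zne}, with an exact ZNE oracle, on which
$\E\|\nabla f(\bar x^R)\|^2\to\frac12$ as $R\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:osc}. Since $N=1$, the heterogeneity assumption
of~\cite{qanchor} holds too. Since ZNE is exact, $\kappa_b$ may be arbitrarily large,
and~\eqref{eq:original} would bound the limit by $\mathcal O(\te U_q^2)$. This fails as
$\te\to0$. Taking $L_q$ large shows that the factor $14$ in $\alpha_0$ cannot be
replaced by any constant below $1$.

\section{Conclusion}

The controls of \QA\ are averages of a randomly refreshed gradient table, up to a
residual that is easy to bound. This reduces the convergence theorem to one linear
recursion and one descent inequality, and it removes the term $\te U_q^2$. We have not
optimized the constants. Like the original bound, ours does not show a gain from
averaging the oracle noise over the $KS$ local queries of a round.

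\begin{thebibliography}{99}\small
\bibitem{fedavg} H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, B.~Ag\"uera y Arcas.
Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
\bibitem{chenyoo} S.~Y.-C. Chen, S.~Yoo. Federated quantum machine learning.
\emph{Entropy} 23(4):460, 2021.
\bibitem{qanchor} H.~M. Ngo, Q.~Nguyen, W.~Xing, M.~T. Thai. Q-ANCHOR: Federated quantum
learning with ZNE-guided correction. arXiv:2605.30075, 2026.
\bibitem{scaffold} S.~P. Karimireddy, S.~Kale, M.~Mohri, S.~J. Reddi, S.~U. Stich,
A.~T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
\bibitem{temme} K.~Temme, S.~Bravyi, J.~M. Gambetta. Error mitigation for short-depth
quantum circuits. \emph{Phys. Rev. Lett.} 119:180509, 2017.
\bibitem{libenjamin} Y.~Li, S.~C. Benjamin. Efficient variational quantum simulator
incorporating active error minimization. \emph{Phys. Rev. X} 7:021050, 2017.
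\bibitem{reddi} S.~J. Reddi, S.~Sra, B.~P\'oczos, A.~Smola. Fast incremental method for
nonconvex optimization. arXiv:1603.06159, 2016.
\bibitem{hofmann} T.~Hofmann, A.~Lucchi, S.~Lacoste-Julien, B.~McWilliams. Variance
reduced stochastic gradient descent with neighbors. NeurIPS, 2015.
\bibitem{kovalev} D.~Kovalev, S.~Horv\'ath, P.~Richt\'arik. Don't jump through hoops and
remove those loops: SVRG and Katyusha are better without the outer loop. ALT, 2020.
\bibitem{zhangcutkosky} Q.~Zhang, A.~Cutkosky. Random scaling and momentum for
non-smooth non-convex optimization. ICML, 2024.
\bibitem{ahncutkosky} K.~Ahn, A.~Cutkosky. Adam with model exponential moving average is
effective for nonconvex optimization. arXiv:2405.18199, 2024.
\bibitem{page} Z.~Li, H.~Bao, X.~Zhang, P.~Richt\'arik. PAGE: A simple and optimal
probabilistic gradient estimator for nonconvex optimization. ICML, 2021.
\bibitem{cheng} Z.~Cheng, X.~Huang, P.~Wu, K.~Yuan. Momentum benefits non-IID federated
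learning simply and provably. ICLR, 2024.
\bibitem{scallion} X.~Huang, P.~Li, X.~Li. Stochastic controlled averaging for federated
learning with communication compression. arXiv:2308.08165, 2023.
\bibitem{ajalloeian} A.~Ajalloeian, S.~U. Stich. On the convergence of SGD with biased
gradients. arXiv:2008.00051, 2020.
\bibitem{shaon} S.~Shaon, C.~G. Brinton, D.~C. Nguyen. Communication-efficient quantum
federated learning over large-scale wireless networks. arXiv:2603.01222, 2026.
\bibitem{emori} H.~Emori, M.~Uchihara, Y.~Tokunaga. Quantum federated learning based on
Bures--Uhlmann geometry for heterogeneous noisy clients. arXiv:2608.28379, 2026.
\end{thebibliography}

\appendix
\section{Complete Proofs}

\subsection{Convergence of \QA}\label{app:main}

Abbreviate
\[
L:=\beta+L_q,\qquad \theta:=\frac{\alpha S}{N},\qquad
\nu^2:=\sigma^2+\kappa_v\sigma_q^2,\qquad \delta:=\frac{U_q}{\kappa_b}.
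\]
Each $\mu_i$ is $L$-Lipschitz, both oracles have variance at most $\nu^2$, and the
condition on $\alpha$ gives
\begin{align}
14L\te\le\theta\le\alpha\le1.\label{eq:params}
\end{align}
For the analysis, let all $N$ clients carry out every round. The set $\mathcal S_r$,
drawn independently of the past and of these computations, decides whose results are
kept. The law of the iterates is unchanged.

We measure every quantity in one $L^2$ norm, taken over rounds, clients, local steps
and randomness:
\[
\rms{u}^2:=\frac1{RNK}\sum_{r<R}\sum_{i=1}^N\sum_{k<K}\E\|u_{i,k}^r\|^2 .
\]
A quantity without the index $i$ or $k$ is regarded as constant in that index. In
particular, $\rms{\nabla f(x)}^2=\E\|\nabla f(\bar x^R)\|^2$. All norms below are
finite, since the oracles have bounded variance and means of at most linear growth.

Define the mean local direction, its sampled average and its size by
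\[
v_{i,k}^r:=\mu_i(y_{i,k}^r)-c_i^r+c_{\mathrm{srv}}^r,\qquad
\bar v^r:=\frac1{SK}\sum_{i\in\mathcal S_r}\sum_{k<K}v_{i,k}^r,\qquad V:=\rms v,
\]
and let $\Delta x^r:=x^{r+1}-x^r$. The difference $\widetilde v-v$ is conditionally
centered oracle noise. Hence $\rms{\widetilde v}^2\le V^2+\nu^2$ and
\begin{align}
\E\bigl[\Delta x^r+\te\,\bar v^r\bigm|\text{earlier rounds},\ \mathcal S_r\bigr]=0 .
\label{eq:centered}
\end{align}
Jensen's inequality and uniform sampling give the first two bounds in
\begin{align}
\rms{\bar v}\le V,\qquad
\rms{\Delta x}\le\te\sqrt{V^2+\nu^2},\qquad
\rms{y-x}\le\eta_\ell K\sqrt{V^2+\nu^2}.
\label{eq:moves}
\end{align}
The third follows from
$\|y_{i,k}^r-x^r\|^2\le\eta_\ell^2K\sum_{j<K}\|\widetilde v_{i,j}^r\|^2$. As
$\eta_g\ge1$, the last two bounds are both at most $\te(V+\nu)$.

\paragraph{Step I: a linear recursion.}
The first lemma handles everything that is remembered from one round to the next.

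\begin{lemma}[Damped recursion]\label{lem:rec}
Let $e_i^{r+1}=(1-a_i^r)e_i^r+u_i^r$, where $a_i^r\in[0,1]$ has mean $\theta$ and is
independent of $e_i^r$. Suppose that $\E[u_i^r-w_i^r\mid e_i^r,a_i^r]=0$, all vectors
being square integrable. Then, with $I:=\frac1N\sum_i\E\|e_i^0\|^2$,
\[
\rms e\le\frac{2\rms w}{\theta}+\frac{\rms u}{\sqrt\theta}+\sqrt{\frac{I}{\theta R}} .
\]
\end{lemma}

\begin{proof}
Expand the square, use $(1-a_i^r)^2\le1-a_i^r$, and replace $u_i^r$ by $w_i^r$ in the
cross term:
\[
\E\|e_i^{r+1}\|^2\le(1-\theta)\E\|e_i^r\|^2
+2\,\E\bigl[\|e_i^r\|\,\|w_i^r\|\bigr]+\E\|u_i^r\|^2 .
\]
Averaging over $r$ and $i$, telescoping, and applying Cauchy--Schwarz gives
$\theta\rms e^2\le2\rms e\,\rms w+\rms u^2+I/R$. Finally, $t^2\le At+B$ with
$A,B\ge0$ implies $t\le A+\sqrt B$.
\end{proof}

\paragraph{Step II: the error of the local direction.}
We now introduce the anchors and apply Lemma~\ref{lem:rec} to the residuals and the lag.

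\begin{lemma}[Direction error]\label{lem:err}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\rms{v-\nabla f(x)}\le\frac V2+3\sqrt\alpha\,\nu+\delta
+\sqrt{\frac{2(\Gamma_0+\Gamma_0^{\Z})}{\theta R}} .
\]
\end{lemma}

\begin{proof}
Let $\epsilon_0,\epsilon_1,\dots$ be Bernoulli$(\alpha)$ coins, independent of each
other and of the run of the algorithm. Write $\E_\epsilon$ for the average over the
coins with the run held fixed. Set $z_i^0=x^0$, and let $z_i^{r+1}=x^r$ if
$\epsilon_r\chi_i^r=1$ and $z_i^{r+1}=z_i^r$ otherwise. For any map $h$,
\begin{align}
\E_\epsilon h(z_i^{r+1})=(1-\alpha\chi_i^r)\,\E_\epsilon h(z_i^r)+\alpha\chi_i^r\,h(x^r).
\label{eq:ema}
\end{align}

\emph{Residuals.} Put $n_i^r:=c_i^r-\E_\epsilon\mu_i(z_i^r)$ and
$n_{i,\Z}^r:=c_{i,\Z}^r-\E_\epsilon\mu_{i,\Z}(z_i^r)$. Subtracting~\eqref{eq:ema}
from~\eqref{eq:controls} gives
\[
n_i^{r+1}=(1-\alpha\chi_i^r)\,n_i^r
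+\alpha\chi_i^r\bigl(\widetilde g_i(x^r)-\mu_i(x^r)\bigr),\qquad n_i^0=-\mu_i(x^0),
\]
and the same equations for $n_{i,\Z}^r$ with the ZNE oracle. The input term is
conditionally centered, with mean square at most $\alpha^2(S/N)\nu^2=\alpha\theta\nu^2$.
Lemma~\ref{lem:rec} with $a_i^r=\alpha\chi_i^r$ and $w=0$ yields
\begin{align}
\rms n\le\sqrt\alpha\,\nu+\sqrt{\frac{\Gamma_0}{\theta R}},\qquad
\rms{n_{\Z}}\le\sqrt\alpha\,\nu+\sqrt{\frac{\Gamma_0^{\Z}}{\theta R}} .
\label{eq:noise}
\end{align}

\emph{Lag.} The lag starts at zero and satisfies
\[
x^{r+1}-z_i^{r+1}=(1-\epsilon_r\chi_i^r)(x^r-z_i^r)+\Delta x^r .
\]
By~\eqref{eq:centered} and the independence of the coins, Lemma~\ref{lem:rec} applies
with $a_i^r=\epsilon_r\chi_i^r$ and $w=-\te\,\bar v$. Together with~\eqref{eq:moves},
it yields
\begin{align}
\rms{x-z}\le\frac{2\te V}{\theta}+\frac{\te(V+\nu)}{\sqrt\theta}.
\label{eq:lag}
\end{align}

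\emph{Combination.} By the definition of the residuals,
\[
v_{i,k}^r-\nabla f(x^r)
=\E_\epsilon\bigl[\mu_i(y_{i,k}^r)-\mu_i(z_i^r)\bigr]
+\frac1N\sum_j\E_\epsilon\bigl[\mu_{j,\Z}(z_j^r)-\nabla f_j(x^r)\bigr]
-n_i^r+\frac1N\sum_j n_{j,\Z}^r .
\]
The first bracket has norm at most $L\|y_{i,k}^r-x^r\|+L\|x^r-z_i^r\|$. The second has
norm at most $\delta+\beta\|x^r-z_j^r\|$. The triangle and Jensen inequalities
therefore give
\[
\rms{v-\nabla f(x)}\le L\rms{y-x}+2L\rms{x-z}+\delta+\rms n+\rms{n_{\Z}} .
\]
By~\eqref{eq:moves}, \eqref{eq:lag} and~\eqref{eq:params}, the first two terms add up
to at most
\[
\frac{L\te}{\theta}\Bigl(4V+(\theta+2\sqrt\theta)(V+\nu)\Bigr)
\le\frac{7V+3\sqrt\alpha\,\nu}{14}\le\frac V2+\sqrt\alpha\,\nu .
\]
Adding~\eqref{eq:noise} and using $\sqrt s+\sqrt t\le\sqrt{2(s+t)}$ proves the lemma.
\end{proof}

\paragraph{Step III: descent.}
It remains to use the smoothness of $f$.

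\begin{proof}[Proof of Theorem~\ref{thm:main}]
Smoothness, \eqref{eq:centered} and uniform sampling give
\begin{align}
\E f(x^{r+1})\le\E f(x^r)
-\frac{\te}{NK}\sum_{i,k}\E\langle\nabla f(x^r),v_{i,k}^r\rangle
+\frac\beta2\,\E\|\Delta x^r\|^2 .
\label{eq:descent}
\end{align}
Insert $2\langle g,v\rangle=\|g\|^2+\|v\|^2-\|v-g\|^2$, average over $r$, and
use~\eqref{eq:moves} and $f\ge f^\star$:
\[
\rms{\nabla f(x)}^2+V^2\le\frac{2F_0}{\te R}+\rms{v-\nabla f(x)}^2+\beta\te\,(V^2+\nu^2).
\]
By~\eqref{eq:params}, the last term is at most $V^2/2+\alpha\nu^2$. By
Lemma~\ref{lem:err} and $(t_0+t_1+t_2+t_3)^2\le2t_0^2+6(t_1^2+t_2^2+t_3^2)$,
\[
\rms{v-\nabla f(x)}^2\le\frac{V^2}2+54\alpha\nu^2+6\delta^2
+\frac{12(\Gamma_0+\Gamma_0^{\Z})}{\theta R}.
\]
The terms in $V^2$ cancel, leaving
\[
\rms{\nabla f(x)}^2\le\frac{2F_0}{\te R}+\frac{12(\Gamma_0+\Gamma_0^{\Z})}{\theta R}
+55\alpha\nu^2+6\delta^2
=\frac{2F}{\te R}+55\alpha\nu^2+6\delta^2 .\qedhere
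\]
\end{proof}

\subsection{Oscillation under Small Momentum}\label{app:osc}

This example is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:osc}]
Let $m:=1-\alpha+\alpha/\te$, so that $0<m\le L_q=U_q$. Take
\[
f(x)=\frac{x^2}{2},\qquad b(x)=-m\max\{-1,\min\{x,1\}\},\qquad
\widetilde g(x)=x+b(x),\qquad \widetilde g^{\Z}(x)=x .
\]
Assumptions~\ref{a:smooth}--\ref{a:zne} hold. Put $s^r:=c_1^r-c_{\mathrm{srv}}^r$, so
that $s^0=0$. Whenever $|x^r|\le1$, the updates
\eqref{eq:local}--\eqref{eq:controls} read
\[
\begin{pmatrix}x^{r+1}\\ s^{r+1}\end{pmatrix}
=\begin{pmatrix}1-\te+\te m&\te\\ -\alpha m&1-\alpha\end{pmatrix}
\begin{pmatrix}x^r\\ s^r\end{pmatrix}.
\]
The matrix has determinant $(1-\alpha)(1-\te)+\te m=1$ and trace
$2-\alpha\te\in[1,2)$. Its eigenvalues are therefore $e^{\pm\mathrm i\omega}$ with
$0<\omega<\pi$. The linear orbit of $(x^0,0)$, for $x^0\ne0$, has first coordinate
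$A\cos(r\omega+\varphi)$ with $A>0$. Rescale $x^0$ so that $A=1$. This orbit stays in
$|x|\le1$, so it is the trajectory of the algorithm, and
\[
\E\|\nabla f(\bar x^R)\|^2=\frac1R\sum_{r<R}\cos^2(r\omega+\varphi)\longrightarrow\frac12 .
\qedhere
\]
\end{proof}

\end{document}
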